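\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}
\newcommand{\St}{\mathscr S_2}
\newcommand{\Ll}{\mathscr L_{\rm loc}}
\newcommand{\Sl}{\mathscr S_{\rm loc}}
\newcommand{\Ss}{\mathscr S^*}

\begin{document}
\title{\Large\bf Second order tail behaviour of subordinated distributions with a heavy-tailed number of summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin obtained a second order expansion for the tail of a sum of $N$ independent terms with a second order subexponential distribution $F$ of finite mean $\mu$, assuming that $N$ has an exponential moment. We replace that assumption by $P(cN>x)=o(F(x,x+1])$ for some $c>\mu$. The remainder is unchanged if $\Fb^2(x)=O(F(x,x+1])$. Otherwise a term $o(\Fb^2(x))$ is added, and an example shows that it is needed. When $\Fb^2(x)=O(F(x,x+1])$, our condition on $N$ is necessary for every $c<\mu$. For two subclasses, which cover the Pareto, lognormal and Weibull (shape at most $1/2$) laws, it is necessary and sufficient with $c=\mu$. For real-valued terms with negative mean and almost decreasing $F(x,x+1]$, the condition $EN^2<\infty$ is enough.
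\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with common distribution $F$ and finite mean $\mu$. They are non-negative unless the contrary is stated. Put $S_0=0$ and $S_n=X_1+\dots+X_n$. If $N$ is a counting variable independent of the $X_i$, with $p_n=P(N=n)$, then $S_N$ has the subordinated distribution
\begin{equation}
G=\sum_{n=0}^\infty p_nF^{n*}.
\end{equation}
We write $\Fb=1-F$ and $h(x)=F(x,x+1]$. Limits are taken as $x\to\infty$. For subexponential $F$ and light-tailed $N$, it is classical (Chistyakov \cite{Ch}) that
\begin{equation}\label{first}
\Gb(x)\sim EN\,\Fb(x).
\end{equation}
Our subject is the refinement
\begin{equation}\label{second}
\Gb(x)=EN\,\Fb(x)+\mu E[N(N-1)]\,h(x)+o(h(x)).
\end{equation}
The assertion that \eqref{second} holds will always include $EN^2<\infty$.

Omey and Willekens \cite{OW} proved \eqref{second} for a class of distributions with densities. Lin \cite{Lin} dispensed with densities by introducing the second order subexponential class $\St$. This class and the class $\Ll$ are recalled in Section 2.

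\begin{theorem}[Lin {\cite[Theorem 2.1]{Lin}}]\label{lin}
(1) If $F\in\St$ and $Ez^N<\infty$ for some $z>1$, then \eqref{second} holds.

(2) If $F\in\Ll$, $\Fb^2=o(h)$ and $P(N\ge2)>0$, then \eqref{second} implies $F\in\St$.
\end{theorem}

The class was later applied to sums and their maxima by Lin \cite{Lin14}, and to infinitely divisible laws on the line by Watanabe \cite{W}, who uses Theorem \ref{lin} with the same exponential moment. Further terms of the expansion are known for smooth tails. Barbe, McCormick and Zhang \cite{BMZ} obtain them for smooth hazard rates of lognormal or Weibull type, again with light-tailed $N$. Barbe and McCormick \cite[Section 4.4]{BM} treat smooth regularly varying tails under sufficient moment conditions on $N$. See also Gr\"ubel \cite{Gr} and Albrecher, Hipp and Kortschak \cite{AHK}.

At first order, heavy-tailed $N$ can be handled without smoothness. Denisov, Foss and Korshunov \cite[Theorem 1]{DFK} proved \eqref{first} for every strong subexponential $F$ when $P(cN>x)=o(\Fb(x))$ for some $c>\mu$. For real-valued summands with $\mu<0$ they need only $EN<\infty$. Their estimates have errors of size $o(\Fb)$, and so do not reach \eqref{second}, where $h=o(\Fb)$.

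We prove the second order counterpart of their theorem. The exponential moment in Theorem \ref{lin} is replaced by
\begin{equation}\tag{$T_c$}
P(cN>x)=o(h(x)).
\end{equation}
For $F\in\St$ with $\Fb^2=O(h)$, condition $(T_c)$ for some $c>\mu$ implies \eqref{second}, and \eqref{second} implies $(T_c)$ for all $c\in(0,\mu)$. No density, monotonicity or regular variation is assumed. The main tool is a bound for $\overline{F^{n*}}-n\Fb$ that is uniform in $n$ and contains no factor $(1+\varepsilon)^n$. Section 2 states these results, together with results on the critical constant $c=\mu$ and on real-valued summands. Section 3 contains the proofs.

\section{Main results}

A distribution $F$ on $\mathbb R$ belongs to $\Ll$ if, for every $t>0$, $F(x+y,x+y+t]\sim F(x,x+t]$ uniformly for bounded $y$. A distribution $F\in\Ll$ on $[0,\infty)$ belongs to $\Sl$ if also $F^{2*}(x,x+t]\sim2F(x,x+t]$ for every $t>0$; see Asmussen, Foss and Korshunov \cite{AFK}. Put
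\[
R_n(x)=\overline{F^{n*}}(x)-n\Fb(x).
\]

\begin{definition}[Lin \cite{Lin}]
The class $\St$ consists of the $F\in\Sl$ with $\mu<\infty$ and $R_2(x)\sim2\mu h(x)$.
\end{definition}

Theorem \ref{lin}(1) rests on the bound $|R_n(x)|\le K(1+\varepsilon)^nh(x)$, see \cite[Proposition 2.2]{Lin}. We use the following one in its place.

\begin{proposition}\label{bound}
Let $F\in\St$ and $b>\mu$. There are constants $A,K$ such that, for all $n\ge1$ and $x\ge A$,
\begin{equation}
-n^2\Fb^2(x)\le R_n(x)\le K\{nF(x-bn,x]+n^2\Fb^2(x)\}.
\end{equation}
\end{proposition}

Our main theorem is as follows.

\begin{theorem}\label{main}
(1) Let $F\in\St$, and let $(T_c)$ hold for some $c>\mu$. Then $EN^2<\infty$ and
\begin{equation}\label{general}
\Gb(x)=EN\,\Fb(x)+\mu E[N(N-1)]\,h(x)+o\big(h(x)+\Fb^2(x)\big).
\end{equation}
In particular, \eqref{second} holds if $\Fb^2=O(h)$.

(2) Let $F\in\Ll$, $\Fb^2=O(h)$ and $P(N\ge2)>0$, and let $(T_c)$ hold for some $c>\mu$. Then \eqref{second} holds if and only if $F\in\St$.

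(3) Let $F\in\St$ and $\Fb^2=O(h)$. If \eqref{second} holds, then $(T_c)$ holds for every $c\in(0,\mu)$, and also for $c=\mu$ when $EX_1^2<\infty$.
\end{theorem}

The next result describes the role of the condition $\Fb^2=O(h)$. We call $h$ \emph{almost decreasing} if $\sup_{y\ge x}h(y)=O(h(x))$.

\begin{proposition}\label{square}
(1) If $F\in\St$ and $h$ is almost decreasing, then $\Fb^2=O(h)$.

(2) There is $F\in\St$ for which $\Fb^2=O(h)$ holds and $\Fb^2=o(h)$ fails.

(3) There is $F\in\St$ such that, for every $c>\mu$, some $N$ satisfying $(T_c)$ has
\[
\limsup_{x\to\infty}\frac{\Gb(x)-EN\,\Fb(x)}{h(x)}=\infty .
\]
Thus $\Fb^2$ cannot be deleted from \eqref{general}.
\end{proposition}

\begin{remark}
If $F\in\Ll$, then $e^{\delta x}h(x)\to\infty$ for all $\delta>0$, so a light-tailed $N$ satisfies every $(T_c)$. Hence Theorem \ref{main}(1) contains Theorem \ref{lin}(1) whenever $\Fb^2=O(h)$. This covers all distributions that satisfy the criteria for $\St$ in \cite[Proposition 2.4 and Corollary 2.1]{Lin}. For the other members of $\St$, Theorem \ref{lin}(1) gives the smaller remainder when $N$ is light-tailed, and is not superseded.

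On the converse side, Theorem \ref{main}(2) relaxes $\Fb^2=o(h)$ to $\Fb^2=O(h)$ when $(T_c)$ holds for some $c>\mu$. Theorem \ref{main}(3) adds a conclusion about $N$ to Theorem \ref{lin}(2).
\end{remark}

Under some regularity of $h$, the gap between $c<\mu$ and $c>\mu$ can be closed. We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$.

\begin{theorem}\label{critical}
Let $F\in\St$ satisfy one of the following conditions:

(a) $\Fb^2=O(h)$ and $h(x)=O(h(2x))$;

(b) $h\asymp e^{-g}$, where $g(x)/\log x\to\infty$ and, for large $x$, $g(x)$ is non-decreasing and $g(x)/\sqrt x$ is non-increasing.

\noindent Then \eqref{second} holds if and only if $P(\mu N>x)=o(h(x))$.
\end{theorem}

The method also applies to summands of either sign. For negative mean, $N$ then needs only the moment that appears in \eqref{second}.

\begin{theorem}\label{line}
Let the $X_i$ be real-valued with $E|X_1|<\infty$. Suppose that the conditional distribution $F_+$ of $X_1$ given $X_1\ge0$ belongs to $\St$, and that $h$ is almost decreasing. Then \eqref{second} holds in each of the following cases:

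(a) $\mu<0$ and $EN^2<\infty$;

(b) $\mu\ge0$ and $(T_c)$ holds for some $c>\mu$.
\end{theorem}

We close this section with the standard families. Their membership of $\St$ is verified in \cite[Section 2]{Lin}.

\begin{example}
For the Pareto distribution with index $\alpha>1$, Theorem \ref{critical}(a) shows that \eqref{second} holds if and only if $P(N>x)=o(x^{-\alpha-1})$. Next let $f$ be a lognormal density, or the density of the Weibull law $\Fb(x)=e^{-x^\beta}$ with $0<\beta\le1/2$. Theorem \ref{critical}(b) with $g=-\log f$ shows that \eqref{second} holds if and only if $P(\mu N>x)=o(f(x))$.
\end{example}

\begin{example}
For the Weibull law with $1/2<\beta<1$, Theorem \ref{main} shows that $(T_c)$ with $c>\mu$ is sufficient for \eqref{second}, and that $(T_\mu)$ is necessary. An argument from \cite[Section 4]{DFK} shows that $(T_\mu)$ is not sufficient. Take $P(\mu N>x)\sim h(x)/x$ and $n=\lceil(x-\sqrt x)/\mu\rceil$. By the central limit theorem, $P(S_n>x)$ stays bounded away from zero. Since $\Gb(x)\ge P(\mu N>x-\sqrt x)P(S_n>x)$ and $x^\beta-(x-\sqrt x)^\beta\ge\beta x^{\beta-1/2}$, we get $\Gb/\Fb\to\infty$. Thus $c=\mu$ cannot be allowed in Theorem \ref{main}(1), and $\sqrt x$ cannot be replaced by a higher power of $x$ in Theorem \ref{critical}(b).
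\end{example}

\section{Proofs}

The letter $C$ denotes positive constants that do not depend on $n$ or $x$ and may change from line to line. Put $M_n=\max_{i\le n}X_i$ and, for $x>0$,
\[
D_n(x)=P(S_n>x,\ M_n\le x),\qquad\text{so that}\qquad D_2(x)=\int_{(0,x]}F(x-t,x]\,dF(t).
\]
We have $n\Fb-n^2\Fb^2\le P(M_n>x)\le n\Fb$. Hence, for non-negative summands,
\begin{equation}\label{RD}
D_n-n^2\Fb^2\le R_n\le D_n,\qquad R_2=D_2-\Fb^2 .
\end{equation}
The inequality $R_n\le D_n$ also holds for real-valued summands. If $EN<\infty$, then $\Gb-EN\,\Fb=\sum_np_nR_n$.

We use two sets of known results. The first consists of Lemmas 3.1 and 3.2 and Proposition 2.1(1) of \cite{Lin}; its part (2) goes back to \cite{AFK}.

\begin{lemma}\label{known}
Let $F\in\Ll$ be a distribution on $[0,\infty)$.

(1) $F(x,x+t]\sim th(x)$ for every $t>0$.

(2) $F\in\Sl$ if and only if, for every $t>0$,
\[
\lim_{A\to\infty}\limsup_{x\to\infty}\frac1{h(x)}\int_{(A,x-A]}F(x-y,x-y+t]\,dF(y)=0 .
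\]

(3) If $F\in\St$, then $R_n(x)/h(x)\to n(n-1)\mu$ for every $n$.
\end{lemma}

Part (1) concerns only the right tail, so it holds on $\mathbb R$ as well. A distribution on $\mathbb R$ with finite mean is strong subexponential, written $F\in\Ss$, if $\int_0^x\Fb(x-s)\Fb(s)\,ds\sim2EX_1^+\,\Fb(x)$. Such distributions are long-tailed, and the class is closed under tail equivalence and therefore under shifts (Kl\"uppelberg \cite{Kl}). The second known result is due to Korshunov \cite{Ko}. We quote it in the form given in \cite[Theorem 3]{DFK}.

\begin{lemma}\label{kor}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with distribution in $\Ss$ and $E\xi_1=-\gamma<0$. Then, uniformly in $n\ge1$,
\[
P\Big(\max_{k\le n}(\xi_1+\dots+\xi_k)>x\Big)\sim\frac1\gamma\int_x^{x+n\gamma}P(\xi_1>s)\,ds .
\]
\end{lemma}

In particular, if $F\in\Ss$ and $a>\max(\mu,0)$, there is $C_0\ge1$ such that
\begin{equation}\label{korb}
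P\Big(\max_{k\le n}(S_k-ak)>z\Big)\le C_0n\Fb(z),\qquad n\ge1,\ z\ge0 .
\end{equation}

\begin{lemma}\label{star}
Let $F\in\Ll$ be a distribution on $[0,\infty)$ with $\limsup R_2/h\le2\mu$. Then $F\in\Ss$. In particular, $\St\subset\Ss$.
\end{lemma}

\begin{proof}
The set $\{s\in[0,x]:X_1>s,\ X_2>x-s\}$ has length $(S_2-x)^+-(X_1-x)^+-(X_2-x)^+$. Taking expectations,
\[
\int_0^x\Fb(s)\Fb(x-s)\,ds=\int_x^\infty R_2(s)\,ds\le(2\mu+o(1))\int_x^\infty h(s)\,ds\le(2\mu+o(1))\Fb(x).
\]
The left side is at least $2\Fb(x)\int_0^{x/2}\Fb(s)\,ds\sim2\mu\Fb(x)$.
\end{proof}

The next lemma is the main step. After the summands larger than $x$ are discarded, we want to replace $\Fb(z)$ in \eqref{korb} by $F(z,x]$. This costs nothing while $\Fb(z)>2\Fb(x)$. We enlarge the range of $z$ by a factor $4/3$ at a time, and five enlargements turn out to be enough.

\begin{lemma}\label{key}
Let $F\in\Ll\cap\Ss$ be a distribution on $\mathbb R$ with $D_2=O(h+\Fb^2)$, and let $b>\max(\mu,0)$. There are $A,C$ such that
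\begin{equation}\label{keyb}
D_n(x)\le C\{nF(x-bn,x]+n^2\Fb^2(x)\},\qquad n\ge1,\ x\ge A .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $n\ge n_0$, where $n_0$ is large and depends only on $F$ and $b$. Indeed, for $n<n_0$ we have $D_n(x)P(0\le X_1\le x)^{n_0-n}\le D_{n_0}(x)$, and $F(x-bn_0,x]=O(F(x-b,x])$. We may also assume $x>bn$, since otherwise $D_n(x)\le nF(0,x]\le nF(x-bn,x]$.

Fix such $n$ and $x$, and put
\[
\varepsilon=\frac{b-\max(\mu,0)}3,\qquad a=b-2\varepsilon,\qquad y=x-(a+\varepsilon)n,\qquad m=\lfloor\varepsilon n/32\rfloor .
\]
Then $a>\max(\mu,0)$, $y>\varepsilon n$ and $y+m\le x$. For large $n_0$ we also have $m\ge\varepsilon n/64$. Define
\[
Y_i=X_i1_{\{X_i\le x\}},\qquad T_k=\sum_{i=1}^k(Y_i-a),\qquad\pi(z)=P\Big(\max_{0\le k\le n}T_k>z\Big).
\]
For $0\le z\le x$, let $H(z)=F(z,x]=P(Y_1>z)$. Since $Y_i\le X_i$, \eqref{korb} gives
\begin{equation}\label{start}
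\pi(z)\le C_0n\Fb(z)=C_0n\{H(z)+\Fb(x)\},\qquad0\le z\le x .
\end{equation}
We have $D_n(x)\le\pi(y+\varepsilon n)$ and $H(y)\le F(x-bn,x]$. It is therefore enough to prove
\begin{equation}\label{goal}
\pi(y+31m)\le Cn\{H(y)+n\Fb^2(x)\}.
\end{equation}

\emph{Step 1: a recursive inequality.} Let $0<u\le x$, $d\ge0$, $\rho\ge0$ and $K\ge C_0$. Suppose that
\begin{equation}\label{hyp}
\pi(s+d)\le Kn\{H(s)+\rho\}
\end{equation}
for $0\le s\le2u/3$. We claim that
\begin{equation}\label{step1}
\pi(u+2d)\le nH(u)+3K^2n^2\big\{D_2(u)+\Fb(u/3)(H(u)+\rho)\big\}.
\end{equation}
Write $\pi(u+2d)=P_1+P_2+P_3$, according as $\max_{i\le n}Y_i$ lies in $(u,\infty)$, $(u/3,u]$ or $(-\infty,u/3]$. Clearly $P_1\le nH(u)$.

Deleting a step with $Y_i=t>0$ lowers the maximum of the walk by at most $t$, and the remaining steps are independent of $Y_i$. Using \eqref{hyp} and $H(u-t)=F(u-t,u]+H(u)$, we obtain
\[
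P_2\le n\int_{(u/3,u]}\pi(u-t+d)\,dF(t)\le Kn^2\big\{D_2(u)+\Fb(u/3)(H(u)+\rho)\big\}.
\]

For $P_3$, let $\sigma$ be the first $k$ with $T_k>u/3+d$. Put $Z=T_\sigma-d$ and $B=\{\sigma\le n,\ Z\le2u/3\}$. On the event that defines $P_3$, $B$ occurs, and after time $\sigma$ the walk rises by more than $u-Z+d$ within $n$ steps. On $B$ we have $u/3\le u-Z<2u/3$. By the strong Markov property, \eqref{hyp} and Fubini's theorem,
\[
P_3\le KnE[H(u-Z)+\rho;B]=Kn\Big\{\int_{(u/3,x]}P(B,\ Z>u-t)\,dF(t)+\rho P(B)\Big\}.
\]
By \eqref{start}, $P(B)\le\pi(u/3)\le Kn\Fb(u/3)$. For $t>u/3$, put $s(t)=\max(u-t,u/3)\le2u/3$. Then
\[
P(B,\ Z>u-t)\le\pi(s(t)+d)\le Kn\{H(s(t))+\rho\},
\]
and
\[
\int_{(u/3,x]}H(s(t))\,dF(t)=P\big(X_1,X_2\in(u/3,x],\ S_2>u\big)\le D_2(u)+2\Fb(u/3)H(u).
\]
Hence $P_3\le K^2n^2\{D_2(u)+2\Fb(u/3)(H(u)+\rho)\}$, and \eqref{step1} follows.

\emph{Step 2: the choice of $u$.} Let $y/4\le z\le y$ and $\Fb(z)\le2\Fb(x)$, and suppose that \eqref{hyp} holds for $0\le s\le3z/4$. Since $z+m\le x$, some $u\in\{z+1,\dots,z+m\}$ has $F(u-1,u]\le H(z)/m$. Since $m\le y/32\le z/8$, we have $2u/3\le3z/4$, so Step 1 applies. Also $u\ge\varepsilon n_0/4$, so for large $n_0$ the assumption on $D_2$ gives
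\[
D_2(u)\le C\{F(u-1,u]+\Fb^2(u)\}\le C\{H(z)/n+\Fb^2(x)\}.
\]
By Markov's inequality,
\begin{equation}\label{markov}
n\Fb(z/3)\le12EX_1^+/\varepsilon .
\end{equation}
Inserting these bounds in \eqref{step1}, we find
\begin{equation}\label{step2}
\pi(z+2d+m)\le CK^2n\{H(z)+n\Fb^2(x)+n\Fb(z/3)\rho\}.
\end{equation}

\emph{Step 3: iteration.} Suppose first that $\Fb(y/4)\le2\Fb(x)$. By \eqref{start}, we may use \eqref{step2} with $z=y$, $d=0$, $K=C_0$ and $\rho=\Fb(x)$. Since $\Fb(y/3)\le2\Fb(x)$, this gives \eqref{goal}.

Suppose now that $\Fb(y/4)>2\Fb(x)$. Put $y_j=\min\{y,(4/3)^jy/4\}$ and $d_j=(2^j-1)m$. We show by induction that there are constants $K_j\ge2C_0$, independent of $n$ and $x$, with
\begin{equation}\label{ind}
\pi(z+d_j)\le K_jn\{H(z)+n\Fb^2(x)\},\qquad0\le z\le y_j .
\end{equation}
At any $z$ with $\Fb(z)>2\Fb(x)$ we have $\Fb(x)<H(z)$, so the inequality follows from \eqref{start}. This settles $j=0$. Assume \eqref{ind} for $j$, and let $z\le y_{j+1}$ satisfy $\Fb(z)\le2\Fb(x)$. Then $z>y/4$ and $3z/4\le y_j$. So \eqref{step2} applies with $d=d_j$, $K=K_j$ and $\rho=n\Fb^2(x)$. Together with \eqref{markov}, it gives \eqref{ind} for $j+1$. Finally $y_5=y$ and $d_5=31m$, which proves \eqref{goal}.
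\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{bound}]
By Lemma \ref{star} and \eqref{RD}, every $F\in\St$ satisfies the assumptions of Lemma \ref{key}. Now combine \eqref{keyb} with \eqref{RD}.
\end{proof}

To sum over $n$, we split the series at $n=x/c$, as is done at first order in \cite[Section 4]{DFK}. Note that $(T_c)$ by itself implies $EN^2<\infty$, because $\int_0^\infty xh(x)\,dx\le EX_1^+$.

\begin{lemma}\label{sum}
Let $F$ be as in Lemma \ref{key}, and let $(T_c)$ hold for some $c>\max(\mu,0)$. Then
\[
\lim_{L\to\infty}\limsup_{x\to\infty}\frac{\sum_{n>L}p_nD_n(x)}{h(x)+\Fb^2(x)}=0 .
\]
\end{lemma}

\begin{proof}
Choose $b$ with $\max(\mu,0)<b<c$. By Lemma \ref{key}, for large $x$,
\[
\sum_{n>L}p_nD_n(x)\le P(cN>x)+C\Fb^2(x)E[N^2;N>L]+C\sum_{L<n\le x/c}np_nF(x-bn,x].
\]
Only the last sum needs attention. Put $\delta_L=\sup_{v\ge bL}P(cN>v)/h(v)$, so that $\delta_L\to0$. For $0<t\le x$, let $\Lambda(t)$ be the set of $n>L$ with $x-t<bn$ and $cn\le x$. For $n\in\Lambda(t)$, the interval $(bn,cn)$ lies in $(x-t,x)\cap(bL,\infty)$. Hence
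\[
(c-b)\sum_{n\in\Lambda(t)}np_n=\int\sum_{n\in\Lambda(t)}p_n1_{\{bn<v<cn\}}\,dv\le\delta_L\int_{x-t}^xh(v)\,dv\le\delta_LF(x-t,x+1].
\]
Integrating over $t\in(0,x]$ with respect to $F$ gives
\[
(c-b)\sum_{L<n\le x/c}np_nF(x-bn,x]\le\delta_L\{D_2(x)+h(x)\}\le C\delta_L\{h(x)+\Fb^2(x)\}.\qedhere
\]
\end{proof}

For part (2) of the theorem we need a variant of the induction in the proof of \cite[Proposition 2.1]{Lin}.

\begin{lemma}\label{fixed}
Let $F\in\Ll$ be a distribution on $[0,\infty)$ with $\Fb^2=O(h)$ and $D_2=O(h)$. Then $F\in\Sl$, and $R_n=\binom n2R_2+o(h)$ for every $n\ge2$.
\end{lemma}

\begin{proof}
Fix $t,L>0$. By Lemma \ref{known}(1), if $A$ is large, then $F(z,z+A]\ge LF(z,z+t]$ for all $z\ge A$. Therefore
\[
L\int_{(A,x-A]}F(x-y,x-y+t]\,dF(y)\le\int_{(A,x-A]}F(x-y,x]\,dF(y)\le D_2(x).
\]
Since $L$ is arbitrary, Lemma \ref{known}(2) gives $F\in\Sl$. It follows that, for fixed $y>0$,
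\begin{equation}\label{shift}
R_2(x-y)-R_2(x)=F^{2*}(x-y,x]-2F(x-y,x]=o(h(x)).
\end{equation}

Assume the expansion for some $n\ge2$. Then $R_n=O(h)$, by \eqref{RD}. Conditioning on $X_{n+1}$ gives
\[
R_{n+1}(x)=nR_2(x)+\int_{[0,x]}R_n(x-y)\,dF(y).
\]
Split the integral at $A$ and $x-A$, with $A$ large. By \eqref{shift} and dominated convergence, the part over $[0,A]$ equals $\binom n2F(A)R_2(x)+o(h(x))$. The middle part is at most $C\int_{(A,x-A]}h(x-y)\,dF(y)$ in absolute value, and Lemma \ref{known}(2) applies to it. The part over $(x-A,x]$, divided by $h(x)$, tends to $\int_0^AR_n(s)\,ds$. This follows from Lemma \ref{known}(1), because $R_n$ is a difference of bounded monotone functions. Finally $\int_0^\infty R_n(s)\,ds=ES_n-n\mu=0$. Letting $A\to\infty$, we get $R_{n+1}=\binom{n+1}2R_2+o(h)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
(1) Apply Lemma \ref{known}(3) to the terms of $\sum_np_nR_n$ with $n\le L$. By \eqref{RD}, the other terms satisfy
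\begin{equation}\label{rest}
\sum_{n>L}p_n|R_n|\le\sum_{n>L}p_nD_n+E[N^2;N>L]\,\Fb^2 .
\end{equation}
Let $x\to\infty$ and then $L\to\infty$. Lemma \ref{sum} gives \eqref{general}.

(2) Sufficiency follows from (1). Assume \eqref{second}, and choose $l\ge2$ with $p_l>0$. By \eqref{RD},
\[
p_lF(x)^{l-2}D_2(x)\le p_lD_l(x)\le\sum_np_n\{R_n(x)+n^2\Fb^2(x)\}=O(h(x)).
\]
Thus Lemma \ref{fixed} applies, $F\in\Sl$, and $R_2/h$ is bounded. Suppose that $R_2/h\to r$ along a sequence tending to infinity. Since $R_n/h\ge-Cn^2$, Fatou's lemma and \eqref{second} give $rE\binom N2\le2\mu E\binom N2$. Hence $\limsup R_2/h\le2\mu$, and $F\in\Ss$ by Lemma \ref{star}. Now Lemma \ref{sum} applies as well. With Lemma \ref{fixed} and \eqref{rest}, it yields
\[
\Gb-EN\,\Fb=E\tbinom N2\,R_2+o(h).
\]
Comparison with \eqref{second} shows that $R_2\sim2\mu h$.

(3) The quantities $R_n+n^2\Fb^2$ are non-negative by \eqref{RD}. Since $s^2-s\ge-1/4$ for all $s$, for $n>x/c$ we also have
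\[
R_n(x)+n^2\Fb^2(x)\ge P(S_n>cn)-\tfrac14 .
\]
As $n\to\infty$, $P(S_n>cn)$ tends to $1$ if $c<\mu$, and to $1/2$ if $c=\mu$ and $EX_1^2<\infty$. In both cases, for fixed $L$ and large $x$,
\[
\tfrac15P(cN>x)\le\sum_{n>L}p_n\{R_n(x)+n^2\Fb^2(x)\}.
\]
By \eqref{second} and Lemma \ref{known}(3), $\sum_{n>L}p_nR_n/h\to\mu E[N(N-1);N>L]$. Hence $\limsup P(cN>x)/h(x)\le CE[N^2;N>L]$, with $C$ independent of $L$. Let $L\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{square}]
(1) Since $h$ is almost decreasing, for large $x$ we have
\begin{equation}\label{ad}
F(z,z+t]\le C(1+t)h(x),\qquad z\ge x,\ t\ge0 .
\end{equation}
As $R_2$ is eventually positive, \eqref{RD} and \eqref{ad} give
\[
\Fb^2(2x)\le D_2(2x)\le2P\big(\max(x,2x-X_2)<X_1\le2x\big)\le C(1+\mu)h(x).
\]
Also $F(x,2x]^2\le C(1+x)\Fb(x)h(x)=o(h(x))$. Since $\Fb(x)=\Fb(2x)+F(x,2x]$, the claim follows.

(2) and (3). We cut sparse dips into a Pareto density, shaped so that the terms of order $\Fb^2$ in $R_2$ cancel at the bottom of each dip. For $\theta>0$, let $\phi(s)=\min\{1,\theta\log(1/s)\}$ on $(0,1]$ and $\phi(s)=\min\{1,\log s\}$ on $(1,\infty)$. Put $\nu(ds)=s^{-5/2}\phi(s)\,ds$ and
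\[
I(\theta)=2\int_0^{1/2}\nu(1-s,1]\,\nu(ds)+\nu(1/2,1]^2 .
\]
For $s\le1/2$ we have $\nu(1-s,1]\le C\theta s^2$. So $I$ is finite and continuous, and $I(0+)=0$. By monotone convergence, $I(\theta)\to\infty$ as $\theta\to\infty$. Since $\nu(1,\infty)$ does not depend on $\theta$, we can fix $\theta$ with $I(\theta)=\nu(1,\infty)^2$.

Let $x_{k+1}=x_k^2$, with $x_1$ so large that the intervals $J_k=[e^{-1/\theta}x_k,ex_k]$ are disjoint subsets of $(1,\infty)$. Given a sequence $\eta$ with $x_k^{-1/4}\le\eta_k\le1$, put
\[
\psi(x)=\max\{\phi(x/x_k),\ \eta_kx_k^{-1/2}\}\quad\text{on }J_k,\qquad\psi(x)=1\quad\text{elsewhere}.
\]
Let $F$ have the density $f(x)=\kappa x^{-5/2}\psi(x)$ on $[1,\infty)$, where $\kappa$ is the normalizing constant. The function $\psi$ is Lipschitz in $\log x$. Uniformly in $\eta$, $\kappa$ is bounded away from $0$ and $\infty$, and
\begin{equation}\label{lip}
f(x)\ge C^{-1}x^{-13/4},\qquad|f(x+t)-f(x)|\le C|t|x^{-7/2}\qquad(x\ge2,\ |t|\le x/2).
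\end{equation}
Thus $f(x+t)\sim f(x)$ uniformly for bounded $t$, and $h\sim f$. Moreover $f*f(x)=2F(x/2)f(x)+O(x^{-7/2})\sim2f(x)$, so $F\in\Sl$.

By \eqref{RD} and symmetry, $R_2(x)=2f(x)\int_0^{x/2}tf(t)\,dt+W(x)$, where
\[
W(x)=2\int_0^{x/2}\{F(x-t,x]-tf(x)\}f(t)\,dt+F(x/2,x]^2-\Fb^2(x).
\]
Hence $F\in\St$ as soon as $W=o(f)$. By \eqref{lip}, the integrand is at most $Cx^{-7/2}t^{-1/2}$ in absolute value, so $W(x)=O(x^{-3})$. Let $k\to\infty$ and $x/x_k\to1$, with $\eta$ allowed to vary. Then $\psi(xs)\to\phi(s)$ for each $s>0$, and $\phi(1)=0$. The substitution $t=xs$ and dominated convergence give
\[
\kappa^{-2}x^3W(x)\to I(\theta)-\nu(1,\infty)^2=0 .
\]
Let $\omega_k$ be the supremum of $x^3|W(x)|$ over all $\eta$ and over the window $|\log(x/x_k)|\le x_k^{-1/4}$. We have shown that $\omega_k\to0$. In the $k$th window, $|W|/f\le C\omega_k/\eta_k$. Outside the windows, $f(x)\ge C^{-1}x^{-11/4}$, so $W=o(f)$ there. Therefore $F\in\St$ whenever $\omega_k/\eta_k\to0$. Note also that
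\[
\Fb(x)\asymp x^{-3/2},\qquad h(x_k)\sim\kappa\eta_kx_k^{-3}.
\]
The choice $\eta_k\equiv1$ gives $f(x)\ge C^{-1}x^{-3}$ and proves (2).

For (3), choose $\eta_k\to0$ with $\omega_k/\eta_k\to0$. Given $c>\mu$, put
\[
n_k=\lfloor e^{-1/\theta}x_k/c\rfloor,\qquad q_k=\sqrt{\eta_k}\,x_k^{-5/2}.
\]
For $n=n_k$ and $x=x_k$ we have $\mu n\le x$. Hence, for large $k$,
\[
D_n(x)\ge nF(x-\mu n/2,x]\,P(S_{n-1}>\mu n/2,\ M_{n-1}\le x/2)\ge C^{-1}x^{-1/2},
\]
because $F(x-\mu n/2,x]\asymp x^{-3/2}$ and the last probability tends to $1$. Since $n^2\Fb^2(x)=O(1/x)$, \eqref{RD} gives
\begin{equation}\label{blow}
q_kR_{n_k}(x_k)/h(x_k)\ge C^{-1}\eta_k^{-1/2}\to\infty .
\end{equation}
Each $R_n$ with $n\ge2$ is eventually positive, and $n_kq_k\to0$. So there is an infinite set $\mathcal K$ of indices with $n_k\ge2$ and $\sum_{k\in\mathcal K}q_k\le1$ such that, for each $k\in\mathcal K$,
\[
R_{n_j}(x_k)\ge0\quad(j\in\mathcal K,\ j<k),\qquad\sum_{j\in\mathcal K,\,j>k}n_jq_j\le\min\{q_k,h(x_k)\}.
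\]
Let $P(N=n_k)=q_k$ for $k\in\mathcal K$, and put the remaining mass at $0$. Since $R_n\ge-n$, for $k\in\mathcal K$ we have
\[
\Gb(x_k)-EN\,\Fb(x_k)\ge q_kR_{n_k}(x_k)-h(x_k).
\]
By \eqref{blow}, the upper limit in (3) is infinite. To check $(T_c)$, let $x$ be large and let $k$ be the least index in $\mathcal K$ with $cn_k>x$. Then $P(cN>x)\le2q_k$. As $x$ lies to the left of $J_k$,
\[
f(x)\ge C^{-1}\min\{x_k^{-5/2},x_{k-1}^{-13/4}\}=C^{-1}x_k^{-5/2}.
\]
Hence $P(cN>x)/h(x)\le C\sqrt{\eta_k}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{critical}]
Under (a), $(T_c)$ implies $(T_{2c})$ for every $c>0$. Both directions then follow from Theorem \ref{main}(1) and (3).

Assume (b). Redefine $g(x)$ as $g(x_0)\sqrt{x/x_0}$ for $x\le x_0$, with $x_0$ large. The two monotonicity properties then hold on $(0,\infty)$. So $g(sx)\ge\sqrt s\,g(x)\ge sg(x)$ for $0\le s\le1$. With $\lambda=g(x)/x$, this gives
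\begin{equation}\label{g}
g(x)-g(x-t)\le\lambda t\le\sqrt{t/x}\,g(t)\quad(0\le t\le x),\qquad\lambda^2x=O(1).
\end{equation}
Let $0<\theta<1$. The series $\sum_jj^2e^{-(1-\theta)g(j)}$ converges, and the increments $g(j+1)-g(j)$ are bounded. Summing over unit intervals, we obtain
\begin{equation}\label{mom}
\Fb(x)=O(e^{-\theta g(x)}),\qquad E[X_1^2e^{\theta g(X_1)}]<\infty .
\end{equation}
In particular $\Fb^2=o(h)$ and $EX_1^2<\infty$. So $(T_\mu)$ is necessary, by Theorem \ref{main}(3).

Conversely, assume $(T_\mu)$. The same summation gives $E[N^2e^{\theta g(\mu N)}]<\infty$ for all $\theta<1$. Take $b=4\mu/3$. For $\mu n\le x/2$ we have $bn\le2x/3$, and \eqref{g} gives
\[
F(x-bn,x]\le Cne^{-g(x-bn)}\le Cnh(x)e^{\lambda bn}\le Cnh(x)e^{0.95g(\mu n)},
\]
because $4/(3\sqrt2)<0.95$. By Proposition \ref{bound}, $|R_n(x)|\le Cn^2e^{0.95g(\mu n)}h(x)$ in this range. Lemma \ref{known}(3) and dominated convergence now yield
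\[
\sum_{\mu n\le x/2}p_nR_n(x)=\mu E[N(N-1)]h(x)+o(h(x)).
\]
The rest of the series lies between $-EN^2\,\Fb^2(x)=o(h(x))$ and $P(S_N>x,\ \mu N>x/2)$.

Let $r=\lfloor x/\mu\rfloor$ and $Z=\max_{0\le k\le r}(S_k-k\mu)$. Whether $N\le r$ or $N>r$, the event $S_N>x$ implies $\mu N>x-Z$. By independence, $(T_\mu)$ and \eqref{g},
\[
P(S_N>x,\ \mu N>x/2)\le P\big(\mu N>x-\min(Z,x/2)\big)\le o(h(x))\,Ee^{\lambda\min(Z,x/2)}.
\]
It remains to show that the last expectation is bounded. We use the standard truncation method (see Nagaev \cite{Na}). By \eqref{mom} with $\theta=0.9$, the event $M_r>x/2$ contributes at most
\[
r\Fb(x/2)e^{g(x)/2}\le Cx\exp\{-(0.9/\sqrt2-1/2)g(x)\}\to0 .
\]
Put $V_i=X_i1_{\{X_i\le x/2\}}$ and $U_k=\sum_{i\le k}(V_i-EV_i)$. On $\{M_r\le x/2\}$ we have $Z\le\max_{0\le k\le r}U_k$. Apply Doob's $L^2$ inequality to the submartingale $e^{\lambda U_k/2}$, and use $e^s\le1+s+s^2e^s$ for $s\ge0$. This gives
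\[
E\max_{0\le k\le r}e^{\lambda U_k}\le4Ee^{\lambda U_r}\le4\exp\big\{r\lambda^2E[V_1^2e^{\lambda V_1}]\big\}.
\]
By \eqref{g}, $r\lambda^2=O(1)$ and $\lambda V_1\le g(V_1)/\sqrt2$. So the right side is bounded, by \eqref{mom}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{line}]
Let $p=P(X_1\ge0)$, and let $\mu_+$, $R_n^+$ and $D_2^+$ refer to $F_+$. For $x>0$ we have $\Fb(x)=p\overline{F_+}(x)$ and $D_2(x)=p^2D_2^+(x)$. By Lemma \ref{star} and Proposition \ref{square}(1), $F\in\Ll\cap\Ss$, $\Fb^2=O(h)$ and $D_2=O(h)$. The bound \eqref{ad} also holds.

First fix $n$ (compare \cite{Lin14}). Let $J$ be the number of non-negative variables among $X_1,\dots,X_n$, and let $V=\sum_{i\le n}X_i^-$. Given $(J,V)$, the sum of the non-negative variables has distribution $F_+^{J*}$. Since $EJ=np$,
\[
R_n(x)=E\big[R_J^+(x+V)-JF_+(x,x+V]\,\big].
\]
As $h$ is almost decreasing, the variable in brackets is bounded in absolute value by a multiple of $(1+V)h(x)$. We have $E[J(J-1)]=n(n-1)p^2$ and $E[JV]=n(n-1)pEX_1^-$. So Lemma \ref{known} and dominated convergence give
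\begin{equation}\label{fixline}
R_n(x)/h(x)\to p^{-1}E[J(J-1)\mu_+-JV]=n(n-1)\mu .
\end{equation}

Next, by \eqref{ad}, for all $n$ and large $x$,
\[
P(S_n\le x<M_n)\le nP(x<X_1\le x+X_2^-+\dots+X_n^-)\le Cn^2h(x).
\]
Together with $P(M_n>x)\ge n\Fb(x)-n^2\Fb^2(x)$, this shows that
\begin{equation}\label{twosided}
-Cn^2h(x)\le R_n(x)\le D_n(x).
\end{equation}
Case (b) follows from \eqref{fixline}, \eqref{twosided} and Lemma \ref{sum}.

In case (a), put $X_i'=X_i+1$, and let $D_n'$ refer to these variables. Their distribution belongs to $\Ll\cap\Ss$, their mean is less than $1$, and
\[
D_2'(x)\le D_2(x-2)+2h(x-2)=O(h(x)).
\]
Apply Lemma \ref{key} to them with $b=1$, at the level $x+n$. By \eqref{ad},
\[
D_n(x)\le D_n'(x+n)\le C\{nF(x-1,x+n-1]+n^2\Fb^2(x)\}\le Cn^2h(x).
\]
Thus $|R_n(x)|\le Cn^2h(x)$ for all $n$ and all large $x$. Now \eqref{second} follows from \eqref{fixline} by dominated convergence.
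\end{proof}

\end{document}
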